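# Time Regained Only So Far: Lower bounds for tuned product proposals in Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive samplers of Griffin, Łatuszyński and Steel propose to add or delete each of $p$ variables independently, using $2p$ tuning parameters. When the inclusion indicators are independent a posteriori, suitable parameters give convergence in one step. We show how quickly dependence destroys this behaviour. Let $\mathcal D$ be the sum, over pairs of indicators, of the smaller of their squared correlation and their absolute covariance. For every posterior, and every fixed tuning in which each variable's addition and deletion probabilities sum to at most $3/2$, the relaxation time is at least of order $\mathcal D/\log^5p$. For unrestricted tunings it is at least of order $\sqrt{\mathcal D}/\log^2p$, provided no correlation exceeds $1-1/p$ in modulus, and the square root cannot be improved. Both bounds hold even for an approximate relaxation time that disregards very improbable events. For pairwise-interaction posteriors under a Dobrushin condition, the best approximate relaxation time is $(1+\mathcal D)p^{o(1)}$. When the target is a standard beta-binomial prior with mean model size $1\le m\le p^{1/3}$, it is $m^2p^{o(1)}$.

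**Keywords**: variable selection; adaptive Markov chain Monte Carlo; relaxation time; posterior correlation; hierarchical priors; optimal scaling

## 1 Introduction

Bayesian variable selection with many regressors requires sampling from a posterior distribution on $\{0,1\}^p$. Griffin, Łatuszyński and Steel (2021), henceforth GLS, use a Metropolis–Hastings proposal that changes the coordinates independently. They learn an addition probability $A_j$ and a deletion probability $D_j$ for each variable. Their Proposition 1 shows that, on a product posterior, this family contains an exact sampler and a sampler that improves on independent draws. Their Proposition 2 gives conditions under which two indicators are nearly independent. This leaves open how much dependence the family can tolerate, however well it is tuned.

Existing theory addresses different questions. Roberts (1998) studies optimal scaling for product measures on the hypercube. Closest in spirit to our work, Lee and Neal (2018) refresh several coordinates of an i.i.d. target from a mismatched distribution, and find that the best number is roughly inversely proportional to a Kullback–Leibler divergence. For variable selection, Yang et al. (2016) and Zhou et al. (2022) prove upper bounds for local samplers under conditions that make the posterior concentrate. Liang et al. (2021) observe that correlation forces the GLS sampler to make small moves, and design an informed alternative.

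Among lower bounds, Brown and Jones (2022) control the convergence rate of a given accept–reject chain through its rejection probability. Lee et al. (2021) construct particular hard targets for gradient-based samplers. Anari et al. (2023) show that the relaxation time of the Gibbs sampler, counted in sweeps, is at least the largest eigenvalue of the correlation matrix. We are not aware of an earlier bound on the tuned GLS family in terms of the dependence in an arbitrary posterior.

We prove such a bound. The relevant quantity is the total pairwise dependence $\mathcal D$, a truncated squared Frobenius norm of the off-diagonal correlations.

* If $A_j+D_j\le3/2$ for all $j$, the relaxation time is at least $c\mathcal D/\log^5p$ (Theorem 1). Nothing is assumed about the design, the likelihood or sparsity.
* Unrestricted tunings can reduce this bound to its square root and, up to logarithms, no further, provided no two indicators are almost perfectly correlated (Theorem 2 and Proposition 1).
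* The order $1+\mathcal D$ is attained, up to $p^{o(1)}$ and in the approximate sense of (3) below, for weak pairwise interactions and for the hierarchical model prior of GLS with mean size at most $p^{1/3}$ (Section 4).

All results concern kernels with fixed parameters, which may depend on the data in any way. These include the limit of an adaptive run and the kernel obtained by stopping adaptation after burn-in. Proofs are given in the Appendix.

## 2 Limits of the Adaptive Samplers

### 2.1 The Setting

Let $p\ge2$ and let $\pi$ be a strictly positive distribution on $\Gamma=\{0,1\}^p$. Write $\pi_j=\pi(\gamma_j=1)$, $v_j=\pi_j(1-\pi_j)$ and $\Sigma_{jk}=\mathrm{Cov}(\gamma_j,\gamma_k)$. For a set $J$ of variables define

$$d_{jk}=\min\Big\{\frac{\Sigma_{jk}^2}{v_jv_k},\,|\Sigma_{jk}|\Big\},\qquad \mathcal D(J)=\sum_{j<k;\ j,k\in J}d_{jk},\qquad \mathcal D=\mathcal D(\{1,\dots,p\}).\tag{1}$$

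The second term of the minimum discounts strongly correlated pairs that are almost never included.

Given $\eta=(A,D)\in[0,1]^{2p}$, the proposal $q_\eta$ adds each excluded variable $j$ with probability $A_j$ and deletes each included one with probability $D_j$, all independently. The adaptively scaled individual adaptation (ASI) algorithm of GLS aims at

$$A_j=\frac{\zeta\pi_j}{\max(\pi_j,1-\pi_j)},\qquad D_j=\frac{\zeta(1-\pi_j)}{\max(\pi_j,1-\pi_j)},\qquad 0<\zeta\le1.\tag{2}$$

Put $J_\eta=\{j:A_j+D_j\le3/2\}$. Under (2), this set contains every variable if $\zeta\le3/4$, and it always contains those with $\pi_j\notin(1/3,2/3)$.

The Metropolis–Hastings kernel $P_\eta$ has accepted flow and acceptance probability

$$F(\gamma,\gamma')=\min\{\pi(\gamma)q_\eta(\gamma,\gamma'),\ \pi(\gamma')q_\eta(\gamma',\gamma)\},\qquad a(\gamma)=\sum_{\gamma'}\frac{F(\gamma,\gamma')}{\pi(\gamma)}.$$

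Its Dirichlet form is $\mathcal E(f)=\frac12\sum F(\gamma,\gamma')\{f(\gamma')-f(\gamma)\}^2$.

A spectral gap can be small merely because of one negligible model. In the spirit of Atchadé (2019), we therefore use the *approximate relaxation time*

$$T_\eta=\inf\{T\ge1:\ \mathrm{Var}_\pi f\le T\mathcal E(f)+p^{-8}\ \text{ for all } f:\Gamma\to[0,1]\}.\tag{3}$$

It is at most the larger of one and the usual relaxation time. Also $T_\eta\le t$ for every integer $t\ge1$ with $\sum_\gamma\pi(\gamma)\|P_\eta^t(\gamma,\cdot)-\pi\|_{TV}\le p^{-8}$, because $1-x^t\le t(1-x)$ on $[-1,1]$. Lower bounds on $T_\eta$ thus apply to relaxation and to mixing from typical starting points.

For the estimation of inclusion probabilities we use

$$\tau_\eta=1+\max_j\sigma^2_{P_\eta,\gamma_j}/v_j,$$

where $\sigma^2_{P_\eta,\gamma_j}$ is the asymptotic variance of the stationary ergodic average of $\gamma_j$.

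Finally, $T_G\ge1$ is the relaxation time of the Gibbs sampler in sweeps. It is the least constant such that $\mathrm{Var}f\le T_G\sum_jE\,\mathrm{Var}(f\mid\gamma_{-j})$ for all $f$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

### 2.2 The Captive: A Lower Bound for Every Posterior

We first give the heuristic. Suppose that the $\pi_j$ are moderate, the correlation matrix is $R$, and each variable is refreshed with a small probability $\zeta$. Consider the quadratic form in the standardized indicators with coefficients $R_{jk}$, $j<k$. A proposal lowers it by about $\zeta\mathcal D$ on average, with noise of variance at most about $\zeta\|R\|\mathcal D$. Accepted moves must raise it as often as they lower it, which requires $\zeta\lesssim\|R\|/\mathcal D$. But the leading principal component needs about $\|R\|/\zeta$ steps to relax. The factor $\|R\|$ cancels and leaves $\mathcal D$.

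Three lemmas turn this into a proof that allows rare variables and unequal parameters. In them $p$ is large, and labels are exchanged where necessary so that $\pi_j\le1/2$. This swaps $A_j$ with $D_j$ and leaves $d_{jk}$, $J_\eta$, $T_\eta$, $\tau_\eta$ and $T_G$ unchanged. Let $q_\eta^2$ denote two successive proposals, and put $s_j=1-(1-A_j-D_j)^2$.

**Lemma 1 (Two-Step Coupling).** *Let $G\subseteq\{a\ge p^{-14}\}$ have $\pi(G)\ge p^{-8}$. There is a random pair $(\gamma,\gamma')$ with both marginals $\pi_G=\pi(\cdot\mid G)$ whose Kullback–Leibler divergence from $\pi_G(\gamma)q_\eta^2(\gamma,\gamma')$ is at most $36\log p$.*

Call the chain *mobile* if $\pi(a<p^{-14})\le4p^{-8}$. Given weights $w_k\in[p^{-3},1]$ and $\Theta\ge1$, call $(J,w)$ *$\Theta$-concentrated* if every $S=\sum_{k\in J}b_k\gamma_k$ with $0\le b_k\le1/w_k$ satisfies

$$\pi\big\{(\sqrt S-\sqrt{ES})^2>\Theta\big\}\le20p^{-8}.\tag{4}$$

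**Lemma 2 (Concentration Limits Dependence).** *Suppose that the chain is mobile and $(J,w)$ is $\Theta$-concentrated. Suppose also that $\pi_j\ge p^{-2}$, $s_j\le w_j$ and $\max(w_j,w_k)=\max(s_j,s_k)$ for all distinct $j,k\in J$. Then $\mathcal D(J)\le C\Theta\log^2p$.*

**Lemma 3 (Mixing Implies Concentration).** *Suppose that $T_\eta\le p^2$ and that $J=\{j\in J_\eta:\pi_j\ge p^{-2}\}$ is not empty. Then the chain is mobile, $s_j\ge1/(8T_\eta)$ on $J$, and $(J,s)$ is $CT_\eta\log^3p$-concentrated.*

Lemmas 2 and 3 give the main result.

**Theorem 1 (Dependence Limits Speed).** *For every $\pi$ and every $\eta$,*

$$T_\eta\ \ge\ c\,\frac{\mathcal D(J_\eta)}{\log^5p}.$$

**Remark 1.** Pairwise mutual informations satisfy $\sum_{j<k;\,j,k\in J}I(\gamma_j;\gamma_k)\le8\mathcal D(J)\log p+2$. Their sum can therefore replace $\mathcal D(J_\eta)$ at the cost of one logarithm.

**Remark 2.** Overdispersion of the model size is enough to make $\mathcal D$ large. For $N=\sum_{j\in J}\gamma_j$,

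$$\mathrm{Var}N-EN\le2\mathcal D(J)+EN\sqrt{2\mathcal D(J)}.\tag{5}$$

### 2.3 The Fugitive: Super-Efficient Moves

The super-efficient sampler of GLS flips a variable with $\pi_j=1/2$ at every iteration, so that variable lies outside $J_\eta$. Part (ii) of the next theorem covers such variables. Part (i) shows that dependence also damages the estimates of individual inclusion probabilities.

**Theorem 2.** *For every $\pi$ and every $\eta$:*

*(i) $\mathcal D(J_\eta)\le C\tau_\eta\min(\tau_\eta,T_G)\log^4p$;*

*(ii) if $|\mathrm{Corr}(\gamma_j,\gamma_k)|\le1-1/p$ for all $j\ne k$, then $\mathcal D\le CT_\eta\min(T_\eta,T_G)\log^4p$.*

By (i), a tuning that estimates every inclusion probability as well as independent sampling does must have $\mathcal D(J_\eta)\le C\log^4p$. Under the condition in (ii), every tuning has $T_\eta\ge c\sqrt{\mathcal D}/\log^2p$. The next example shows that this square root is real, so the restriction to $J_\eta$ in Theorem 1 cannot simply be dropped.

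**Proposition 1.** *Let $\pi$ be the equal mixture of the i.i.d. Bernoulli$(1/4)$ and i.i.d. Bernoulli$(3/4)$ distributions. All correlations equal $1/4$ and $\mathcal D=p(p-1)/32$. The tuning (2) with $\zeta=1-1/p$ has relaxation time at most $32p+4$.*

## 3 Time Regained: An Upper Bound

Let $\rho_j(\gamma)=\pi(\gamma_j=1\mid\gamma_{-j})$. These are the terms that ASI averages to form its Rao–Blackwellised estimates. Their total fluctuation determines a safe value of $\zeta$. From now on we consider sequences of problems with $p\to\infty$, and $p^{o(1)}$ denotes a factor whose logarithm is $o(\log p)$.

**Theorem 3.** *Let $K\ge1$, $KT_G\le p^8$ and $1\le B=p^{o(1)}$. Suppose that, outside a set of posterior probability at most $p^{-20}$,*

$$\sum_j\frac{(\rho_j-\pi_j)^2}{v_j}\le K,\qquad \max_j\frac{|\rho_j-\pi_j|}{v_j}\le B.\tag{6}$$

*Then the tuning (2) with a suitable $\zeta$ has $T_\eta\le KT_G\,p^{o(1)}$.*

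## 4 Results for Particular Posteriors

### 4.1 Weak pairwise interactions

Proposition 2 of GLS concerns the factor by which including variable $k$ changes the Bayes factor for variable $j$. Suppose that the prior is a product and that this factor, $e^{W_{jk}}$, does not depend on the remaining indicators. Then

$$\pi(\gamma)\propto\exp\Big(\sum_j\alpha_j\gamma_j+\sum_{j<k}W_{jk}\gamma_j\gamma_k\Big),\tag{7}$$

with $W$ symmetric and zero on the diagonal.

**Corollary 1.** *Let $\pi$ have the form (7), with arbitrary $\alpha_j$ and $\max_j\sum_k|W_{jk}|\le3$. Put $\mathcal H=\sum_{j<k}W_{jk}^2v_jv_k$. Then*

$$\inf_{\eta\in[0,1]^{2p}}T_\eta=(1+\mathcal D)\,p^{o(1)}=(1+\mathcal H)\,p^{o(1)},$$

*and this order is attained by a tuning of the form (2).*

Within this class, the single scale of ASI loses only a factor $p^{o(1)}$ against the best choice of all $2p$ parameters. The corollary also shows that vanishing correlations do not ensure fast mixing. Take $p/2$ independent pairs, each with inclusion probabilities $1/4$ and correlation $p^{-\beta}$, where $0<\beta<1/2$. Every $e^{W_{jk}}$ tends to one, yet the best tuning has $T_\eta=p^{1-2\beta+o(1)}$.

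### 4.2 The hierarchical prior

For their gene expression data, GLS include each variable with probability $h$, where $h\sim\mathrm{Be}(1,(p-m)/m)$ and $m=5$. With $h$ fixed at $m/p$, their proposal could sample the prior in one step. The hyperprior makes the cost quadratic in $m$.

For part (ii) below we use their linear model $y=\alpha\mathbf 1_n+X_\gamma\beta_\gamma+e$, with $e\sim N(0,\sigma^2I)$, $\beta_\gamma\sim N(0,\sigma^2gI)$ and $p(\alpha,\sigma^2)\propto\sigma^{-2}$.

**Corollary 2.** *Use this hierarchical prior with $1\le m\le p^{1/3}$.*

*(i) If $\pi$ is the prior itself, then $cm^2/\log^6p\le\inf_\eta T_\eta\le m^2p^{o(1)}$.*

*(ii) Let $\pi$ be the posterior, where $n\ge2$, $y$ is any fixed non-constant vector, $X$ has independent standard normal entries, and $0<g\le1/(2n)$. With probability tending to one, $\inf_\eta T_\eta\ge cm^2/\log^6p$.*

*Both infima are over all of $[0,1]^{2p}$.*

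## 5 Conclusion

The speed of a product proposal is limited by the sum of all pairwise dependences, which can be large even when each term is negligible. Unless it uses nearly deterministic flips, no fixed tuning avoids this limit. In the settings of Corollaries 1 and 2(i), the ASI parametrisation already attains it up to $p^{o(1)}$, so a polynomial improvement there requires a different kind of kernel.

We have not optimised the logarithmic factors. Since $\mathcal D$ does not detect dependence of higher order, we do not claim a matching upper bound for every posterior. The results do not cover the transient phase of adaptation, tempering or informed proposals.

## Appendix A: Proofs

Write $L=\log p$, $r_j=A_j+D_j$ and $\Delta f=f(\gamma')-f(\gamma)$. Then $s_j=r_j(2-r_j)$. We take $p$ large throughout; since $\mathcal D\le p^2$, smaller values are absorbed into the constants. In Sections A.1–A.6 we assume $\pi_j\le1/2$, so that $v_j\ge\pi_j/2$.

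### A.1 Preliminaries

Suppose that $T=T_\eta\le p^2$ and that $\pi_j\ge p^{-2}$ for some $j$. Since $\mathcal E(\gamma_j)\le\pi_jD_j$, (3) gives

$$D_j\ge1/(4T)\quad\text{for every such } j.\tag{8}$$

The chain is also mobile. Indeed, $U=\{a<p^{-14}\}$ has $\mathcal E(1_U)\le p^{-14}$, so $\pi(U)\pi(U^c)\le2p^{-8}$ and one of the factors is at most $4p^{-8}$. If it were $\pi(U^c)$, the total mass of $F$ would be at most $5p^{-8}$. This contradicts (3) for $f=\gamma_j$.

The next lemma is a form of the argument of Gromov and Milman (1983).

**Lemma 4.** *Let $F_0\ge0$ be symmetric, with $\mathrm{Var}f\le\frac T2\sum F_0(\Delta f)^2+\varepsilon$ for all $f:\Gamma\to[0,1]$. Let $u:\Gamma\to\mathbb R$ have median $u_0$, and let $R>0$. Suppose that $\omega:\Gamma^2\to[0,R^2]$ satisfies*

$$(\Delta u)^2\le\omega(\gamma,\gamma')+\omega(\gamma',\gamma)\ \text{ whenever }F_0(\gamma,\gamma')>0,\qquad T\sum_{\gamma'}F_0(\gamma,\gamma')\omega(\gamma,\gamma')\le R^2\pi(\gamma).$$

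*Then $\pi(|u-u_0|>4iR)\le2^{-i}+8\varepsilon$ for all integers $i\ge0$.*

*Proof.* For $t\ge u_0$ let $f=\min\{1,(u-t-2R)_+/(2R)\}$. This vanishes with probability at least $1/2$, so $\mathrm{Var}f\ge\frac12Ef^2\ge\frac12\pi(u>t+4R)$. If $F_0>0$ and $\Delta f\ne0$, then $u>t$ at both endpoints, because $|\Delta u|<2R$. Hence $\frac T2\sum F_0(\Delta f)^2\le\frac14\pi(u>t)$, and so

$$\pi(u>t+4R)\le\tfrac12\pi(u>t)+2\varepsilon.$$

Iterate, and repeat the argument for $-u$. ∎

The centre in (4) can be changed. Suppose that $|\sqrt S-u_0|\le R$ with probability at least $1-20p^{-8}$, for constants $u_0\in[0,p^2]$ and $R\ge1$. Since $\sqrt S\le p^2$, we have $|\sqrt{ES}-u_0|\le\|\sqrt S-u_0\|_2\le R+1$. Thus (4) holds with $\Theta=9R^2$.

We also use a standard consequence of path coupling (Levin and Peres, 2017, Theorems 13.1 and 14.6). If changing any one indicator changes the other $\rho_j$ by absolute amounts summing to at most $\vartheta<1$, then

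$$T_G\le1/(1-\vartheta).\tag{9}$$

### A.2 Proof of Lemma 1

Define $\Omega(\gamma,z)=F(\gamma,z)/\{\pi(G)a(\gamma)\}$ for $\gamma\in G$, and zero otherwise. This is a probability distribution with first marginal $\pi_G$. Let $\nu$ be its second marginal, and give $(\gamma,z,\gamma')$ the law $\Omega(\gamma,z)\Omega(\gamma',z)/\nu(z)$. Both $\gamma$ and $\gamma'$ then have law $\pi_G$.

The two terms in the definition of $F$ give

$$\Omega(\gamma,z)\le p^{14}\pi_G(\gamma)q_\eta(\gamma,z),\qquad \Omega(\gamma',z)\le p^{22}\pi(z)q_\eta(z,\gamma').$$

So the triple has density at most $p^{36}\pi(z)/\nu(z)$ with respect to $\pi_G(\gamma)q_\eta(\gamma,z)q_\eta(z,\gamma')$. Its divergence is at most $36L-\mathrm{KL}(\nu\|\pi)\le36L$. Summing out $z$ cannot increase it. ∎

We shall use the lemma coordinate by coordinate. The kernel $q_\eta^2$ is a product proposal with parameters $A_j'=(2-r_j)A_j$ and $D_j'=(2-r_j)D_j$, whose sum is $s_j$. Let $\mathcal F_j=\sigma(\gamma,\gamma_1',\dots,\gamma_{j-1}')$ and

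$$\phi_j=P(\gamma_j'\ne\gamma_j\mid\mathcal F_j),\qquad \psi_j=A_j'(1-\gamma_j)+D_j'\gamma_j,\qquad \delta_j=(\sqrt{\phi_j}-\sqrt{\psi_j})^2.$$

The divergence between Bernoulli$(\phi_j)$ and Bernoulli$(\psi_j)$ is at least $\delta_j$. The chain rule and the equality of the marginals therefore give

$$\sum_jE\delta_j\le36L,\qquad E\{(1-\gamma_j)\phi_j\}=E(\gamma_j\phi_j).\tag{10}$$

### A.3 Proof of Lemma 2

All sums are over $J$. The argument applies the exchangeable pair of Lemma 1 to a quadratic function, in the manner of Stein (1986).

*Step 1: linear functions.* For any real $b_k$, with $\pi$-probability at least $1-CLp^{-8}$,

$$\Big\{\sum_kb_k(\gamma_k-\pi_k)\Big\}^2\le\Lambda\sum_kb_k^2w_k(\gamma_k+\pi_k),\qquad \Lambda=C\Theta L.\tag{11}$$

To prove this, let $\beta=\max_k|b_k|w_k$. The sum on the right is at least $\beta^2p^{-2}$. Indices with $|b_k|w_k\le\beta p^{-5}$ contribute at most $\beta/p$ in modulus to the sum on the left.

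Divide the other indices into $O(L)$ classes, on each of which $b_k$ has one sign and $\beta'/2<|b_k|w_k\le\beta'$ for some $\beta'$. Let $S=\sum|b_k|\gamma_k$ over one class. Applying (4) to $S/\beta'$ shows that, except with probability $20p^{-8}$,

$$(S-ES)^2\le2\beta'\Theta(S+ES)\le4\Theta\sum_{\text{class}}b_k^2w_k(\gamma_k+\pi_k).$$

Cauchy–Schwarz over the classes yields (11).

*Step 2: the test matrix.* Let $c_{jk}$ be $\Sigma_{jk}/(v_jv_k)$ truncated to $[-1,1]$, so that $c_{jk}\Sigma_{jk}=d_{jk}$. Put $\lambda_j=1-s_j$, $M_{jj}=0$ and $M_{jk}=c_{jk}/(1-\lambda_j\lambda_k)$ for $j\neq k$. Since $1-\lambda_j\lambda_k\ge\max(s_j,s_k)$,

$$|M_{jk}|\max(w_j,w_k)\le|c_{jk}|\le1.\tag{12}$$

In particular $|M_{jk}|\le p^3$. Define

$$\ell_j=\sum_kM_{jk}(\gamma_k-\pi_k),\qquad \ell_j^-=\sum_{k<j}M_{jk}(\gamma_k-\pi_k),\qquad \ell_j^+=\sum_{k>j}\lambda_kM_{jk}(\gamma_k-\pi_k),$$

$$S_j=\sum_kM_{jk}^2w_k\gamma_k,\qquad \bar S_j=E_\pi S_j,\qquad V_j=S_j+\bar S_j.$$

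By (12), inequality (4) applies to $S_j$. Let $G$ be the set on which $a\ge p^{-14}$ and, for every $j$,

$$\max\{\ell_j^2,(\ell_j^-)^2,(\ell_j^+)^2\}\le\Lambda V_j,\qquad V_j\le3\bar S_j+2\Lambda.$$

Mobility, (4) and (11) give $\pi(G^c)\le CLp^{-7}\le p^{-6}$.

Since $M_{jk}\Sigma_{jk}\ge|M_{jk}||c_{jk}|v_jv_k\ge M_{jk}^2w_k\pi_j\pi_k/4$, we have

$$\tfrac14\pi_j\bar S_j\le E_\pi(\gamma_j\ell_j)\le\pi_j\sqrt{\Lambda(3\bar S_j+2\Lambda)}+p^4\pi(G^c).$$

The last term is at most $\pi_j$. Hence $\bar S_j\le C\Lambda$, and

$$V_j\le C\Lambda\quad\text{on }G.\tag{13}$$

By (12) again,

$$\sum_jE_\pi\{w_j(\gamma_j+\pi_j)V_j\}=\sum_{j\ne k}M_{jk}^2w_jw_k(\Sigma_{jk}+4\pi_j\pi_k)\le\sum_{j\ne k}c_{jk}^2(|\Sigma_{jk}|+16v_jv_k)\le34\mathcal D(J).\tag{14}$$

*Step 3: the innovations.* Apply Lemma 1 to $G$. Expectations now refer to that pair. Combine $\psi_j\le2\phi_j+2\delta_j$ and $\phi_j\le2\psi_j+2\delta_j$ with the identity in (10) to obtain

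$$A_j'P(\gamma_j=0)\le4D_j'P(\gamma_j=1)+4E\delta_j.$$

Here $D'_j\le w_j$ and $P(\gamma_j=1)\le\frac43\pi_j\le\frac23$. It follows that $\psi_j\le C\{w_j(\gamma_j+\pi_j)+E\delta_j\}$.

Let $\bar\delta_j=\delta_j+E\delta_j$, so that $\sum_jE\bar\delta_j\le72L$. Let $e_j=\gamma_j'-A_j'-\lambda_j\gamma_j$, which lies in $[-1,1]$. Then

$$|E(e_j\mid\mathcal F_j)|=|\phi_j-\psi_j|\le\delta_j+2\sqrt{\delta_j\psi_j}\le C\Big\{\bar\delta_j+\sqrt{\bar\delta_jw_j(\gamma_j+\pi_j)}\Big\},\tag{15}$$

$$E(\gamma_j'\mid\mathcal F_j)\le\gamma_j+\phi_j\le C(\gamma_j+\pi_j+\bar\delta_j).\tag{16}$$

*Step 4: conservation of covariance.* For $k<j$,

$$\mathrm{Cov}(\gamma_j',\gamma_k')=\mathrm{Cov}(e_j,\gamma_k')+\lambda_j\mathrm{Cov}(\gamma_j,e_k)+\lambda_j\lambda_k\mathrm{Cov}(\gamma_j,\gamma_k).$$

Both marginals equal $\pi_G$, which is within $p^{-6}$ of $\pi$ in total variation. Therefore

$$(1-\lambda_j\lambda_k)\Sigma_{jk}=E\{e_j(\gamma_k'-\pi_k)\}+\lambda_jE\{e_k(\gamma_j-\pi_j)\}+O(p^{-6}).$$

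Multiply by $M_{jk}$ and sum over $k<j$. This gives

$$\mathcal D(J)=\sum_jE(e_jY_j)+O(1),\qquad Y_j=\ell_j^-(\gamma')+\ell_j^+(\gamma).$$

The variable $Y_j$ is $\mathcal F_j$-measurable. Since $\gamma,\gamma'\in G$, it satisfies $Y_j^2\le2\Lambda\{V_j(\gamma)+V_j(\gamma')\}\le C\Lambda^2$. By (15) and Cauchy–Schwarz,

$$\mathcal D(J)\le C\Lambda L+C\sqrt{\Lambda L\,\Xi},\qquad \Xi=\sum_jE\big[w_j(\gamma_j+\pi_j)\{V_j(\gamma)+V_j(\gamma')\}\big].$$

The terms of $\Xi$ containing $V_j(\gamma)$ total at most $68\mathcal D(J)$, by (14) and $\pi_G\le2\pi$. For the other terms, the symmetry of $M$ gives

$$\sum_jw_j(\gamma_j+\pi_j)V_j(\gamma')=\sum_kw_k(\gamma_k'+\pi_k)V_k(\gamma).$$

By (16), (13) and (14), this has expectation at most $C\{\mathcal D(J)+\Lambda L\}$. Thus

$$\mathcal D(J)\le C\Lambda L+C\sqrt{\Lambda L\{\mathcal D(J)+\Lambda L\}},$$

and so $\mathcal D(J)\le C\Lambda L\le C\Theta L^2$. ∎

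### A.4 Proof of Lemma 3

Write $T=T_\eta$. Mobility was proved in Section A.1, and on $J$ we have $s_k\ge D_k/2\ge1/(8T)$ by (8).

Fix $S=\sum_{k\in J}b_k\gamma_k$. We first show that, outside a symmetric set of pairs of $F$-mass at most $p^{-10}$,

$$(\Delta S)^2\le CLQ,\qquad Q=\sum_kb_k^2|\gamma_k'-\gamma_k|.\tag{17}$$

We prove this for real $b_k$. That statement is invariant under exchanging labels, so for its proof we may assume $A_k\le3/4$ on $J$. Put $I_k=(1-\gamma_k)\gamma_k'$ and

$$Z_k(\gamma,\gamma')=\frac{I_k-A_k(1-\gamma_k)}{1-A_k},\qquad\text{so that}\qquad \gamma_k'-\gamma_k=Z_k(\gamma,\gamma')-Z_k(\gamma',\gamma).$$

This is a one-step forward–backward decomposition, in the spirit of Lyons and Zheng (1988).

Under $q_\eta(\gamma,\cdot)$ the $I_k$ are independent and the $Z_k$ are centred. Fix $x>0$, sum only over indices with $|b_k|\le x$, and let $V=\sum b_k^2EI_k$. Bernstein's inequality and the Chernoff lower-tail bound (Boucheron et al., 2013, Chapter 2) show that, except with probability $3p^{-12}$,

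$$\Big|\sum b_kZ_k\Big|\le C(\sqrt{LV}+Lx),\qquad V\le2\sum b_k^2I_k+CLx^2.$$

Together these give $|\sum b_kZ_k|\le C(\sqrt{LQ}+Lx)$. If this holds at the at most $p$ positive values $x=|b_k|$, it holds for all $x>0$.

Now $F$ is symmetric and bounded by $\pi q_\eta$. So outside a symmetric set of $F$-mass at most $6p^{-11}$, the bound holds for all $x$ and for both orders of the pair. Indices with $|b_k|>x$ contribute at most $Q/x$ to $|\Delta S|$. Hence

$$|\Delta S|\le C(\sqrt{LQ}+Lx)+Q/x.$$

Taking $x=\sqrt{Q/L}$ proves (17); the case $Q=0$ is trivial.

Return to the labelling with $\pi_k\le 1/2$, and let $0\le b_k\le1/s_k$. Let $F_0$ be $F$ with the exceptional pairs removed. It satisfies the first hypothesis of Lemma 4 with $\varepsilon=2p^{-8}$. With the convention $0/0=0$, define

$$\omega_0(\gamma,\gamma')=\frac{\sum_kb_k^2\gamma_k(1-\gamma_k')}{S(\gamma)}.\tag{18}$$

By (17), whenever $F_0>0$,

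$$(\Delta\sqrt S)^2\le\frac{(\Delta S)^2}{S(\gamma)+S(\gamma')}\le CL\{\omega_0(\gamma,\gamma')+\omega_0(\gamma',\gamma)\}.$$

Moreover $\omega_0\le\max_kb_k\le8T$, and

$$\sum_{\gamma'}q_\eta(\gamma,\gamma')\omega_0(\gamma,\gamma')=\frac{\sum_kb_k^2D_k\gamma_k}{S(\gamma)}\le2.$$

Lemma 4 therefore applies to $u=\sqrt S$ with $R^2=CTL$. Take $i=\lceil8\log_2p\rceil$ and change the centre as in Section A.1. This gives (4) with $\Theta=CTL^3$. ∎

### A.5 Proofs of Theorem 1 and Remarks 1 and 2

Since $\mathcal D\le p^2$, we may assume $T_\eta\le p^2$. A pair containing a variable with $\pi_j<p^{-2}$ has $d_{jk}\le|\Sigma_{jk}|\le p^{-2}$, so all such pairs contribute at most one. Apply Lemmas 3 and 2, with $w=s$, to the remaining variables of $J_\eta$. This gives $\mathcal D(J_\eta)\le1+CT_\eta L^5$, which proves the theorem.

For Remark 1, mutual information is at most the $\chi^2$ divergence, which for a $2\times2$ table is the squared correlation. Alternatively, let $t$ be the ratio of a cell probability to its value under independence. Then $t\le1/|\Sigma_{jk}|$ and $t\log t-t+1\le|t-1|\max(1,\log t)$. Summing over the four cells,

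$$I(\gamma_j;\gamma_k)\le4|\Sigma_{jk}|\log(1/|\Sigma_{jk}|)\le8|\Sigma_{jk}|L+4p^{-2}.$$

Thus $I(\gamma_j;\gamma_k)\le8d_{jk}L+4p^{-2}$, whichever term attains the minimum in (1).

For Remark 2, note that

$$|\Sigma_{jk}|\le d_{jk}+\sqrt{d_{jk}v_jv_k}.\tag{19}$$

Sum over pairs, apply Cauchy–Schwarz and use $\sum_{j\in J}v_j\le EN$. This argument holds for either labelling. ∎

### A.6 Proof of Theorem 2

We first prove the following claim.

*Suppose that the chain is mobile, that $\pi_j\ge p^{-2}$ on $J$, and that $1\le t\le p^3$. If $s_j\ge1/t$ for all but at most one $j\in J$, then $\mathcal D(J)\le Ct\min(t,T_G)L^4$.*

The weights $w_j=\max(s_j,1/t)$ meet the conditions on weights in Lemma 2. It suffices to verify (4) with $\Theta=CtT_GL^2$ and with $\Theta=Ct^2L$. The coefficients in (4) satisfy $0\le b_k\le t$.

For the first value, use the Gibbs sampler. Its Dirichlet form has weights

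$$F_G(\gamma,\gamma')=\frac{\pi(\gamma)\pi(\gamma')}{\pi(\gamma)+\pi(\gamma')}\le\pi(\gamma)$$

on neighbouring models. Lemma 4 applies to $F_G$ and $\sqrt S$, with $\omega_0$ from (18), $R^2=tT_G$ and $\varepsilon=0$. This gives $\Theta=CtT_GL^2$.

For the second value, omit the exceptional variable, which changes $\sqrt S$ by at most $\sqrt t$. Take any $G$ as in Lemma 1, and write $\tilde\pi_j=\pi_G(\gamma_j=1)$ and $\mu_j=A_j'/s_j$. By (10) and Minkowski's inequality, both $\{A_j'(1-\tilde\pi_j)\}^{1/2}$ and $(D_j'\tilde\pi_j)^{1/2}$ are within $(E\delta_j)^{1/2}$ of $\{E(\gamma_j\phi_j)\}^{1/2}$. Hence

$$s_j\Big\{\sqrt{\mu_j(1-\tilde\pi_j)}-\sqrt{(1-\mu_j)\tilde\pi_j}\Big\}^2\le4E\delta_j.$$

Since $|\sin x-\sin x'|\le2|\sin(x-x')|$ on $[0,\pi/2]$, it follows that $\sum_js_j(\sqrt{\mu_j}-\sqrt{\tilde\pi_j})^2\le CL$.

Put $u_0=(\sum_jb_j\mu_j)^{1/2}$, which does not depend on $G$. As $b_j\le t^2s_j$,

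$$\big|\sqrt{E(S\mid G)}-u_0\big|\le\Big\{\sum_jb_j(\sqrt{\tilde\pi_j}-\sqrt{\mu_j})^2\Big\}^{1/2}\le R,\qquad R=Ct\sqrt L.$$

So neither $\{a\ge p^{-14},\sqrt S>u_0+R\}$ nor $\{a\ge p^{-14},\sqrt S<u_0-R\}$ can have probability as large as $p^{-8}$. By mobility, $\pi(|\sqrt S-u_0|>R)\le6p^{-8}$. Changing the centre gives $\Theta=Ct^2L$, and the claim follows.

In both parts of the theorem we discard variables with $\pi_j<p^{-2}$, as in Section A.5, and we may assume that some remain.

*Part (i).* Assume $\tau=\tau_\eta\le p^2$. The spectral theorem and Cauchy–Schwarz give, for every $f$,

$$\mathrm{Cov}(\gamma_j,f)^2\le\tfrac12(\sigma^2_{P_\eta,\gamma_j}+v_j)\,\mathcal E(f)\le\tau v_j\mathcal E(f).$$

Taking $f=\gamma_j$ gives $D_j\ge1/(2\tau)$, so $s_j\ge1/(4\tau)$ on $J_\eta$.

Next take $f=(2\gamma_j-1)1_U$ with $U=\{a<p^{-14}\}$. Then $\mathrm{Cov}(\gamma_j,f)\ge p^{-2}\pi(U)$ and $\mathcal E(f)\le4p^{-14}\pi(U)$. Hence $\pi(U)\le p^{-8}$. The claim applies with $t=4\tau$.

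*Part (ii).* Assume $T=T_\eta\le p^2$. By Section A.1 the chain is mobile and $r_j\ge1/(4T)$.

For $j\ne k$ let $f=1\{\gamma_j\ne\gamma_k\}$ and $\theta=\min\{\pi(f=1),\pi(f=0)\}$. These two probabilities are at least $\mathrm{Var}(\gamma_j-\gamma_k)$ and $\mathrm{Var}(\gamma_j+\gamma_k)$ respectively. The assumption on correlations therefore gives $\theta\ge(v_j+v_k)/p\ge p^{-3}$.

A proposal changes $f$ only if one of the two coordinates fails to flip, so $\mathcal E(f)\le\theta\{(2-r_j)+(2-r_k)\}$. Since $\mathrm{Var}f\ge\theta/2$, (3) gives

$$(2-r_j)+(2-r_k)\ge1/(4T).$$

Thus at most one variable has $2-r_j<1/(8T)$. As $s_j\ge\min(r_j,2-r_j)$, the claim applies with $t=8T$. ∎

### A.7 Proof of Proposition 1

Here $v_j=1/4$ and $\Sigma_{jk}=1/16$, so $d_{jk}=1/16$. The tuning is $A_j=D_j=1-1/p$.

Let $\bar\gamma$ be the complement of $\gamma$, and let $\gamma^j$ be $\gamma$ with coordinate $j$ flipped. The proposal is symmetric and $\pi(\bar\gamma)=\pi(\gamma)$. Also $q_\eta(\gamma,\bar\gamma)\ge1/4$ and $q_\eta(\gamma,\overline{\gamma^j})\ge1/(4p)$. With $\varpi_j(\gamma)=\min\{\pi(\gamma),\pi(\gamma^j)\}$, this gives

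$$E\{f(\gamma)-f(\bar\gamma)\}^2\le8\mathcal E(f),\qquad \sum_{\gamma,j}\varpi_j(\gamma)\{f(\gamma)-f(\overline{\gamma^j})\}^2\le8p\,\mathcal E(f).$$

Passing from $\gamma$ to $\gamma^j$ through $\overline{\gamma^j}$, we obtain

$$\sum_{\gamma,j}\varpi_j(\gamma)\{f(\gamma)-f(\gamma^j)\}^2\le32p\,\mathcal E(f).$$

Each mixture component is a product measure bounded by $2\pi$. By the Efron–Stein inequality, $f$ has variance at most $32p\,\mathcal E(f)$ under each. Complementation exchanges the components, so the squared difference between their means of $f$ is at most $16\mathcal E(f)$. Hence $\mathrm{Var}_\pi f\le(32p+4)\mathcal E(f)$. ∎

### A.8 Proof of Theorem 3

Fix an integer $\kappa\ge2$ and let $\zeta=1/\{4\kappa^2(1+B)^\kappa K\}$. Define $\theta_j$ by $1-e^{-\theta_j}=\zeta/\max(\pi_j,1-\pi_j)$, so that $\zeta\le\theta_j\le4\zeta$.

Consider two processes on the time interval $[0,1]$, both started from $\pi$. In each, coordinate $j$ is updated at the rings of a Poisson clock of rate $\theta_j$.

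* The first draws the new value from Bernoulli$(\pi_j)$. Its time-one kernel is $q_\eta$, with $\eta$ as in (2).
* The second draws it from Bernoulli$(\rho_j)$. Its time-one kernel $H$ is $\pi$-reversible, with spectral gap at least $1-e^{-\zeta/T_G}\ge\zeta/(2T_G)$.

Record the rings and the values drawn. The likelihood ratio $R_t$ of the second process to the first is a product of one factor $1+Z$ per ring. Under the first process, at a state satisfying (6), the variable $Z$ has conditional mean zero, conditional variance $(\rho_j-\pi_j)^2/v_j$, and modulus at most $B$. Taylor's theorem gives

$$E(1+Z)^\kappa\le1+\kappa^2(1+B)^\kappa(\rho_j-\pi_j)^2/v_j.$$

Let $\mathcal G_t$ be the event that (6) holds throughout $[0,t]$. Under the first process, $E(R_t^\kappa1_{\mathcal G_t})$ grows at relative rate at most $4\zeta\kappa^2(1+B)^\kappa K=1$. It is therefore at most $e$ at time one.

Put $N=p^{20/(\kappa-1)}$. Under the second process, $\mathcal G_1\cap\{R_1>N\}$ has probability at most $eN^{1-\kappa}=ep^{-20}$. Given the clocks, that process has law $\pi$ after every update, so $\mathcal G_1^c$ has probability at most $(1+p)p^{-20}$. Outside these two events its law is at most $N$ times that of the first process. Hence

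$$\sum_{\gamma,\gamma'}\{\pi(\gamma)H(\gamma,\gamma')-N\pi(\gamma)q_\eta(\gamma,\gamma')\}_+\le2p^{-19}.$$

Since $\pi H$ is symmetric, $\sum(\pi H-NF)_+\le4p^{-19}$. So every $f:\Gamma\to[0,1]$ satisfies

$$\mathrm{Var}f\le\frac{2T_G}\zeta\{N\mathcal E(f)+2p^{-19}\}.$$

Because $T_G/\zeta\le p^{8+o(1)}$, the additive term is eventually below $p^{-8}$. Thus

$$T_\eta\le8\kappa^2(1+B)^\kappa p^{20/(\kappa-1)}KT_G.$$

Letting $\kappa$ tend to infinity sufficiently slowly completes the proof. ∎

### A.9 Proof of Corollary 1

Let $u_j=\sum_kW_{jk}\gamma_k$, so that $\mathrm{logit}\,\rho_j=\alpha_j+u_j$. Changing $\gamma_k$ changes $\rho_j$ by at most $|W_{jk}|/4$, so $T_G\le4$ by (9).

The values of $\alpha_j+u_j$ lie in an interval of length at most $3$, which contains $\mathrm{logit}\,\pi_j$. On that interval the derivative of the logistic function is within a factor $e^3$ of $v_j$. In particular $|\rho_j-\pi_j|\le Cv_j$, and

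$$v_j\{1-\mathrm{Corr}(\gamma_j,\gamma_k)^2\}\ge E\{\rho_j(1-\rho_j)\}\ge e^{-3}v_j.$$

Theorem 2(ii) therefore gives $T_\eta\ge c(1+\mathcal D)/L^4$ for every $\eta$.

*Linear functions.* For real $b_k$,

$$c\sum_kb_k^2v_k\le\mathrm{Var}\Big(\sum_kb_k\gamma_k\Big)\le C\sum_kb_k^2v_k.\tag{20}$$

The upper bound follows from $T_G\le4$. The same Poincaré inequality gives

$$\mathrm{Var}\Big(\sum_kb_k\rho_k\Big)\le C\sum_i\Big(\sum_k|b_k|v_k|W_{ki}|\Big)^2\le C\sum_kb_k^2v_k,$$

since the matrix $(|W_{ki}|)$ has operator norm at most $3$. So $\sum_kb_k(\gamma_k-\rho_k)$ has variance at most $C\sum_kb_k^2v_k$. Its covariance with $\sum_kb_k\gamma_k$ is $\sum_kb_k^2E\{\rho_k(1-\rho_k)\}\ge c\sum_kb_k^2v_k$. Cauchy–Schwarz gives the lower bound in (20).

*Comparison of $\mathcal H$ with $\mathcal D$.* As $\rho_j$ increases in $u_j$ with slope at least $cv_j$,

$$\sum_{j\ne k}W_{jk}\Sigma_{jk}=\sum_j\mathrm{Cov}(\rho_j,u_j)\ge c\sum_jv_j\mathrm{Var}\,u_j\ge c\mathcal H.$$

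By (19), the left side is at most $6\mathcal D+2\sqrt{\mathcal D\mathcal H}$. Hence $\mathcal H\le C\mathcal D$.

*The upper bound.* Let $U=\{\sum_jv_j(u_j-Eu_j)^2\}^{1/2}$. By (20), $EU^2\le C\mathcal H$. The upper bound on the slope gives

$$\sum_j\frac{(\rho_j-\pi_j)^2}{v_j}\le C(U^2+EU^2).$$

As a function on $\mathbb R^p$, $U$ is convex and $3$-Lipschitz. A subgradient at $\gamma$ therefore shows that $\sum_k\{U(\gamma)-U(\gamma^k)\}_+^2\le9$.

Apply Lemma 4 to $F_G$ and $U$, with $\omega=\{U(\gamma)-U(\gamma')\}_+^2$ on neighbouring models and $R=6$. It gives $U^2\le C(\mathcal H+L^2)$ with probability at least $1-p^{-20}$. Theorem 3 now provides a tuning (2) with $T_\eta\le(1+\mathcal H)p^{o(1)}$. Together with the lower bound and $\mathcal H\le C\mathcal D$, this proves the corollary. ∎

### A.10 Proof of Corollary 2

Let $\pi_0$ be the prior and $|\gamma|$ the model size. Put $k_0=\lceil300mL\rceil$ and $\Gamma_0=\{|\gamma|\le k_0\}$.

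We have $P(h>x)=(1-x)^{(p-m)/m}$. Taking $x=50mL/p$ and using a Chernoff bound gives $\pi_0(\Gamma_0^c)\le p^{-21}$. The events $h\le m/(2p)$ and $h\ge8m/p$ have probabilities bounded away from zero. By the Markov and Chebyshev inequalities, so do $|\gamma|\le m$ and $|\gamma|\ge2m$. Thus $\pi=\pi_0$ satisfies

$$\pi(\Gamma_0^c)\le p^{-20},\quad \pi(|\gamma|\le m)\ge c,\quad \pi(|\gamma|\ge2m)\ge c,\quad E|\gamma|\le m\sqrt L,\quad \sum_j\pi_j^2\le p^{-1/4}.\tag{21}$$

*The lower bound follows from (21).* We may assume $m\ge L^3$ and $T_\eta\le p^2$.

Every variable outside $J_\eta$ has $A_j>1/2$. Suppose that there were at least $20k_0$ of them. By Hoeffding's inequality, a proposal from $\Gamma_0$ would land in $\Gamma_0$ with probability at most $p^{-20}$. The total mass of $F$ would be at most $3p^{-20}$, contradicting (3) for $f=1\{|\gamma|\le m\}$.

Hence $N=\sum_{j\in J_\eta}\gamma_j$ satisfies

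$$E(|\gamma|-N)\le(20k_0p^{-1/4})^{1/2}=o(m).$$

So both $N\le m$ and $N\ge3m/2$ have probabilities bounded away from zero, and $\mathrm{Var}N\ge cm^2$. Since $EN\le m\sqrt L$, (5) gives $\mathcal D(J_\eta)\ge cm^2/L$. Theorem 1 yields $T_\eta\ge cm^2/L^6$.

*The upper bound in (i).* Here $\pi_j=m/p$ and $\rho_j=(1+|\gamma_{-j}|)/(p-1+p/m)$. By (9), $T_G\le m+1$. On $\Gamma_0$, condition (6) holds with $B=CL$ and $K=CmL^2$. Theorem 3 gives the result.

*Verification of (21) in (ii).* We use a second-moment calculation familiar from detection in sparse regression (Verzelen and Villers, 2010; Reeves et al., 2019).

Project orthogonally to $\mathbf 1_n$. This removes the intercept and leaves a standard normal design $X$ with $n-1$ rows. After integrating out $\sigma$, the marginal likelihood of $\gamma$ is proportional to a quantity $\mathcal L_\gamma$. This is the density, relative to the uniform distribution, of the direction of $X\beta+e$, evaluated at the direction of the projected response. Here $e\sim N(0,I)$, and $\beta$ has independent $N(0,g)$ entries on $\gamma$ and zeros elsewhere.

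By rotational invariance, we may replace the response by $z\sim N(0,I)$, independent of $X$. Let $R_\beta$ be the likelihood ratio, against this null law, of the model

$$z=\frac{X\beta+e}{\sqrt{1+|\beta|^2}}.$$

Then $\mathcal L_\gamma$ is the conditional expectation of the prior average of $R_\beta$, given $X$ and $z/|z|$. In particular $E\mathcal L_\gamma=1$.

Put $\theta=\beta/\sqrt{1+|\beta|^2}$. In that model each row of $(X,z)$ is centred normal with covariance $I+O_\theta$, where $O_\theta=\left(\begin{smallmatrix}0&\theta\\\theta^T&0\end{smallmatrix}\right)$ has norm below one. A Gaussian integral gives

$$E(R_\beta R_{\beta'})=\det(I-O_\theta O_{\theta'})^{-(n-1)/2}=(1-\theta^T\theta')^{-(n-1)}.$$

Let $x$ and $x'$ be the norms of $\beta$ and $\beta'$ restricted to $\gamma\cap\gamma'$. Then $\theta^T\theta'\le xx'/(1+xx')$, so the last expression is at most $\exp\{n(x^2+x'^2)/2\}$. Its prior average is therefore at most $(1-ng)^{-|\gamma\cap\gamma'|}\le2^{|\gamma\cap\gamma'|}$.

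For $\mathcal A\subseteq\Gamma$ let $\mathcal Z(\mathcal A)=\sum_{\gamma\in\mathcal A}\pi_0(\gamma)\mathcal L_\gamma$, so that $\pi(\mathcal A)=\mathcal Z(\mathcal A)/\mathcal Z(\Gamma)$. We have $E\mathcal Z(\mathcal A)=\pi_0(\mathcal A)$, and conditional Jensen gives

$$E\mathcal Z(\mathcal A)^2\le\sum_{\gamma,\gamma'\in\mathcal A}\pi_0(\gamma)\pi_0(\gamma')\,2^{|\gamma\cap\gamma'|}.$$

A uniformly chosen model of a given size at most $k_0$ contains $i$ specified variables with probability at most $(k_0/p)^i$. Expanding $(1+3)^{|\gamma\cap\gamma'|}$ over subsets gives

$$\sum_{\gamma,\gamma'\in\Gamma_0}\pi_0(\gamma)\pi_0(\gamma')\big(4^{|\gamma\cap\gamma'|}-1\big)\le(1+3k_0/p)^{k_0}-1\le CL^2p^{-1/3}.$$

This quantity bounds $\mathrm{Var}\,\mathcal Z(\mathcal A)$ for every $\mathcal A\subseteq\Gamma_0$. Because $i2^i\le4^i-1$, it also bounds $\sum_jE\mathcal Z(\Gamma_0\cap\{\gamma_j=1\})^2$. Finally,

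$$E\mathcal Z(\Gamma_0^c)\le p^{-21},\qquad E\sum_\gamma|\gamma|\pi_0(\gamma)\mathcal L_\gamma=m.$$

The Chebyshev and Markov inequalities now show that $\mathcal Z(\Gamma)\to1$ in probability, and that all five parts of (21) hold with probability tending to one. This event does not involve $\eta$, so the lower bound holds for all tunings at once. ∎
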